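\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\mathbf{P}\left\{{#1}\right\}}
\newcommand{\transpose}{^{\mathsf{T}}}
\newcommand{\tv}[2]{\operatorname{TV}\left(#1, #2\right)}
\newcommand{\tvn}[4]{\tv{\ncal(#1,#2)}{\ncal(#3,#4)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of the total variation bounds\\ for high-dimensional Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Devroye, Mehrabian and Reddad determined, up to a constant factor, the total variation distance between two Gaussians with a common mean. We give a short proof of their theorem, with the constants $1/16$ and $1$ in place of $1/100$ and $3/2$. The lower bound uses only the Lipschitz continuity of $u\mapsto u^{1+it}$ and the characteristic function of a squared Gaussian.
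\end{abstract}

\section{Introduction}

Let $\ncal(\mu,\Sigma)$ be the Gaussian distribution on $\R^d$ with mean $\mu$ and covariance matrix $\Sigma$. How well a single sample can tell two distributions $P$ and $Q$ apart is measured by their \emph{total variation distance} $\tv{P}{Q}$, the supremum of $|P(A)-Q(A)|$ over Borel sets $A$. When there are densities $p$ and $q$,
\[
\tv{P}{Q}=\frac12\int |p-q|.
\]

For two Gaussians with a common mean, the order of this distance depends on just one number. Given positive definite $d\times d$ matrices $\Sigma_1$ and $\Sigma_2$, write $\lambda_1,\dots,\lambda_d$ for the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I_d$, and set
\[
\rho=\rho(\Sigma_1,\Sigma_2)\coloneqq\sqrt{\lambda_1^2+\dots+\lambda_d^2}.
\]
The purpose of this note is to give a short, self-contained proof of the following result. With the constants $1/100$ and $3/2$, it is due to Devroye, Mehrabian and Reddad~\cite[Theorem~1.1]{DMR}.

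\begin{theorem}[Gaussians with equal means]\label{thm:equal}
For every $\mu\in\R^d$ and all positive definite $\Sigma_1$ and $\Sigma_2$,
\[
\frac{1}{16}\min\{1,\rho\}\leq\tvn{\mu}{\Sigma_1}{\mu}{\Sigma_2}\leq\min\{1,\rho\}.
\]
If $\Sigma_1$ and $\Sigma_2$ are positive semi-definite with a common range of dimension $r\geq1$, the same bounds hold with $\rho=\rho(\Pi\transpose\Sigma_1\Pi,\Pi\transpose\Sigma_2\Pi)$, where $\Pi$ is any $d\times r$ matrix with that range.
\end{theorem}

The constant in the upper bound is optimal: when $d=1$ and $\lambda_1\to-1$, both $\rho$ and the distance tend to $1$.

The substance of the theorem is the lower bound. Barsov and Ul'yanov~\cite{BU} obtained it, with the constant $1/100$, for $\rho\leq1/50$. The proof in~\cite{DMR} linearizes the likelihood ratio and estimates the second, fourth and exponential moments of a quadratic form. That works for small $\rho$. Two further cases are then settled by projecting onto suitable coordinates and by a numerical estimate in dimension one. More recently, Ammari~\cite[Lemma~2.1]{Ammari} derived a two-sided bound of the same form, with unspecified constants, through a comparison with the Hellinger distance.

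One can also reach a lower bound of this order by combining a one-dimensional estimate with Kontorovich's inequality~\cite{Kontorovich}
\[
\tv{\textstyle\bigotimes_j P_j}{\textstyle\bigotimes_j Q_j}\geq c\min\left\{1,\sqrt{\textstyle\sum_j\tv{P_j}{Q_j}^2}\right\},
\]
in which $c>0$ is an absolute constant. The work then lies in proving that inequality. Kontorovich reduces it to symmetric Bernoulli products and applies a Khintchine-type bound. Avital, Kontorovich, Vershynin and Zou~\cite{AKVZ} use a linearization, the Marcinkiewicz--Zygmund inequality and a split into two regimes.

The earlier argument closest to ours is that of Smirnov~\cite[Theorem~3.1]{Smirnov} for symmetric Bernoulli products. He computes the characteristic function of a statistic under both distributions and separates the two phases by a Taylor expansion. Differences of characteristic functions were also used by Davies, Mazumdar, Pal and Rashtchian~\cite{DMPR} for Gaussian mixtures.

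Our proof needs only the \emph{modulus} of \emph{one} characteristic function, that of the log-likelihood ratio. Lemma~\ref{lem:key} shows that if this modulus is at most $1/2$ at frequency $t$, then the distance is at least $1/(4\sqrt{1+t^2})$. For Gaussians the modulus equals $\prod_j(1+t^2\lambda_j^2)^{-1/4}$, so $t=\sqrt{15}/\rho$ will do, whatever the size of $\rho$. There are no moment estimates, remainder terms or cases. The characteristic function of the log-likelihood ratio is a familiar object: it has been inverted to compute testing errors between Gaussians~\cite{FK} and privacy guarantees~\cite{ZDW}. Our contribution is the observation that, through Lemma~\ref{lem:key}, its modulus at a single frequency gives the theorem.

A difference between the means only makes the modulus smaller, so the argument also covers general Gaussians.

\begin{theorem}[Gaussians with arbitrary means]\label{thm:general}
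Let $\Sigma_1$ and $\Sigma_2$ be positive definite, let $\mu_1,\mu_2\in\R^d$, and put $\delta\coloneqq\|\Sigma_1^{-1/2}(\mu_2-\mu_1)\|_2$. Then
\[
\max\left\{\frac{\min\{1,\rho\}}{16},\frac{\min\{1,\delta\}}{5}\right\}
\leq\tvn{\mu_1}{\Sigma_1}{\mu_2}{\Sigma_2}\leq\min\left\{1,\rho+\frac{\delta}{2}\right\}.
\]
\end{theorem}

This implies the other two theorems of~\cite{DMR}, as we check at the end of the note. The order of the distance for arbitrary means was found by Arbas, Ashtiani and Liaw~\cite[Theorem~1.8]{AAL}. Building on~\cite{DMR}, they showed that the distance lies between $\max\{\rho,\delta\}/200$ and $\max\{\rho,\delta\}/\sqrt2$ whenever it is less than $1/600$.

Section~\ref{sec:prelim} recalls three standard facts. Theorem~\ref{thm:equal} is proved in Section~\ref{sec:equal}, and Theorem~\ref{thm:general} in Section~\ref{sec:general}.

\section{Preliminaries}\label{sec:prelim}

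Throughout, $g,g_1,\dots,g_d$ are independent $\ncal(0,1)$ variables and $i=\sqrt{-1}$.

\paragraph{Diagonalization.}
Let $\Sigma_1$ and $\Sigma_2$ be positive definite. The matrix $\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$ is positive definite and similar to $\Sigma_1^{-1}\Sigma_2$. It therefore equals $UDU\transpose$, with $U$ orthogonal and $D=\diag(1+\lambda_1,\dots,1+\lambda_d)$, and every $\lambda_j>-1$. The invertible map $x\mapsto U\transpose\Sigma_1^{-1/2}(x-\mu_1)$ preserves the total variation distance and takes $\ncal(\mu_1,\Sigma_1)$ and $\ncal(\mu_2,\Sigma_2)$ to
\begin{equation}\label{eq:diag}
P=\ncal(0,I_d)\quad\text{and}\quad Q=\ncal(m,D),\qquad\text{where } m=U\transpose\Sigma_1^{-1/2}(\mu_2-\mu_1).
\end{equation}

\paragraph{The characteristic function of a squared Gaussian.}
For real $a$ we have $\E e^{iag^2/2}=(1-ia)^{-1/2}$, and hence
\begin{equation}\label{eq:chi}
\big|\E e^{iag^2/2}\big|=(1+a^2)^{-1/4}.
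\end{equation}

\paragraph{The Hellinger bound.}
Let $P$ and $Q$ have densities $p$ and $q$. The Cauchy--Schwarz inequality gives the classical estimate (see~\cite{LCY})
\begin{equation}\label{eq:hellinger}
\tv{P}{Q}^2\leq\frac14\int(\sqrt p-\sqrt q)^2\int(\sqrt p+\sqrt q)^2=1-\left(\int\sqrt{pq}\right)^2.
\end{equation}

\section{Equal means: proof of Theorem~\ref{thm:equal}}\label{sec:equal}

The lower bound rests on one lemma, which is not specific to Gaussians.

\begin{lemma}\label{lem:key}
Let $P$ and $Q$ have positive densities $p$ and $q$. Let $Y\sim Q$ and $L\coloneqq\log\big(q(Y)/p(Y)\big)$. Then, for every real $t$,
\[
1-\big|\E e^{itL}\big|\leq2\sqrt{1+t^2}\,\tv{P}{Q}.
\]
\end{lemma}

\begin{proof}
On $(0,\infty)$, the function $u\mapsto u^{1+it}$ has derivative $(1+it)u^{it}$, whose modulus is $\sqrt{1+t^2}$. Thus $|1-u^{1+it}|\leq\sqrt{1+t^2}\,|1-u|$. Taking $u=q/p$, we get
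\[
1-\big|\E e^{itL}\big|\leq\big|1-\E e^{itL}\big|=\left|\int p\left(1-(q/p)^{1+it}\right)\right|\leq\sqrt{1+t^2}\int|p-q|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Suppose first that $\Sigma_1$ and $\Sigma_2$ are positive definite. It suffices to treat the pair~\eqref{eq:diag} with $m=0$; call the two densities $p$ and $q$. We may assume $\rho>0$, as otherwise $P=Q$.

\medskip\noindent\textbf{The upper bound.}
Put $a_j\coloneqq\lambda_j^2/(2+\lambda_j)^2$. Since $\lambda_j>-1$, we have $0\leq a_j<1$ and $a_j\leq\lambda_j^2$. Integrating one coordinate at a time,
\[
\left(\int\sqrt{pq}\right)^2=\prod_{j=1}^d\frac{2\sqrt{1+\lambda_j}}{2+\lambda_j}=\prod_{j=1}^d\sqrt{1-a_j}\geq\prod_{j=1}^d(1-a_j)\geq1-\sum_{j=1}^d a_j\geq1-\rho^2.
\]
By~\eqref{eq:hellinger}, the distance is at most $\rho$. It is also at most $1$.

\medskip\noindent\textbf{The lower bound.}
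The vector $Y$ with coordinates $Y_j=\sqrt{1+\lambda_j}\,g_j$ has distribution $Q$. With the constant $\kappa=-\frac12\log\det D$,
\[
L=\log\frac{q(Y)}{p(Y)}=\kappa+\frac12\sum_{j=1}^d(Y_j^2-g_j^2)=\kappa+\frac12\sum_{j=1}^d\lambda_jg_j^2.
\]
By independence and~\eqref{eq:chi},
\begin{equation}\label{eq:decay}
\big|\E e^{itL}\big|=\prod_{j=1}^d(1+t^2\lambda_j^2)^{-1/4}\leq(1+t^2\rho^2)^{-1/4}.
\end{equation}
At $t=\sqrt{15}/\rho$ the right-hand side equals $1/2$, so Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:finish}
\tv{P}{Q}\geq\frac{1}{4\sqrt{1+15/\rho^2}}\geq\frac{\min\{1,\rho\}}{16}.
\end{equation}

\medskip\noindent\textbf{Singular covariance matrices.}
We pass to the common range $V$, as in~\cite{DMR}. Both Gaussians are supported on $\mu+V$, and $x\mapsto\Pi\transpose(x-\mu)$ is an affine bijection from $\mu+V$ onto $\R^r$. It preserves their distance and takes them to $\ncal(0,\Pi\transpose\Sigma_k\Pi)$, $k=1,2$. These covariance matrices are positive definite, because $\Pi$ maps $\R^r$ injectively into $V$ and each $\Sigma_k$ is positive definite on $V$. Hence the bounds just proved apply.
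\end{proof}

\section{Arbitrary means: proof of Theorem~\ref{thm:general}}\label{sec:general}

We again work with the pair~\eqref{eq:diag}, where now $\|m\|_2=\delta$. In view of Theorem~\ref{thm:equal}, we may assume $\delta>0$.

For the upper bound, note that the density of $\ncal(m,I_d)$ exceeds that of $P$ exactly on the half-space $\{x:m\transpose x>\delta^2/2\}$. The distance between these two distributions is therefore $\p{|g|\leq\delta/2}\leq\delta/2$. By Theorem~\ref{thm:equal}, the distance from $\ncal(m,I_d)$ to $Q$ is at most $\rho$. The triangle inequality gives $\tv{P}{Q}\leq\rho+\delta/2$.

For the lower bound in terms of $\rho$, assume $\rho>0$ and take $Y_j=m_j+\sqrt{1+\lambda_j}\,g_j$. Then $L$ is a constant plus
\[
\sum_{j=1}^d\left(\lambda_jg_j^2/2+m_j\sqrt{1+\lambda_j}\,g_j\right).
\]
For real $a$ and $b$, the Gaussian integral gives
\[
\big|\E e^{i(ag^2/2+bg)}\big|=\left|(1-ia)^{-1/2}\exp\left(-\frac{b^2}{2(1-ia)}\right)\right|\leq(1+a^2)^{-1/4},
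\]
because $1/(1-ia)$ has positive real part. So $|\E e^{itL}|\leq(1+t^2\rho^2)^{-1/4}$, as in~\eqref{eq:decay}, and~\eqref{eq:finish} follows as before.

For the lower bound in terms of $\delta$, we use the half-line test of~\cite[Section~4]{DMR} in the direction of $m$. The half-space $H=\{x:m\transpose x\geq\delta^2\}$ has $Q(H)=1/2$ and $P(H)=\p{g\geq\delta}$. Hence
\[
\tv{P}{Q}\geq\p{0\leq g\leq\delta}\geq\frac{\min\{1,\delta\}}{\sqrt{2\pi e}}\geq\frac{\min\{1,\delta\}}{5},
\]
and Theorem~\ref{thm:general} is proved.\qed

\paragraph{The other two theorems of~\cite{DMR}.}
When $d=1$ and the variances are $\sigma_1^2$ and $\sigma_2^2$, we have $\rho=|\sigma_1^2-\sigma_2^2|/\sigma_1^2$ and $\delta=|\mu_1-\mu_2|/\sigma_1$. Theorem~1.3 of~\cite{DMR} places the distance between $\frac1{200}\min\{1,\max\{\rho,40\delta\}\}$ and $3\rho/2+\delta/2$. Both bounds are immediate from Theorem~\ref{thm:general}.

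When $d>1$ and $v=\mu_1-\mu_2\neq0$, let the columns of $\Pi$ be a basis of $v^\perp$. Apply Theorem~\ref{thm:general} to the images of the two Gaussians under $x\mapsto v\transpose x$, and then to their images under $x\mapsto\Pi\transpose x$. Taking images cannot increase the distance, so the distance between the original Gaussians is at least
\[
\frac1{16}\min\left\{1,\max\left\{\frac{|v\transpose(\Sigma_1-\Sigma_2)v|}{v\transpose\Sigma_1v},\ \frac{v\transpose v}{\sqrt{v\transpose\Sigma_1v}},\ \rho(\Pi\transpose\Sigma_1\Pi,\Pi\transpose\Sigma_2\Pi)\right\}\right\}.
\]
This is Theorem~1.2 of~\cite{DMR}, with $1/16$ in place of $1/200$.

\end{document}
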